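# Identifying Sequential Plans through Predictable Trials

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that a plan may be tried only after its effect on the outcome has been identified. Such a trial can still identify other plans, and we ask which plans can eventually be evaluated. When we start from observational data and at most one earlier trial, we give a complete graphical criterion, a polynomial-time algorithm, and the exact worst-case number of trials. With two earlier trials the problem becomes EXPTIME-complete, and exponentially many trials may be needed.

## 1 Introduction

This paper concerns an experimenter who must know what an experiment will do to the outcome before running it. We are given an acyclic causal diagram with unmeasured confounders, together with some initial data. A plan may be tried only when the distribution of the outcome under that plan is identified from the data collected so far. The task is to decide which plans can eventually be evaluated under this rule.

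It may seem that such experiments teach nothing. Consider, however, a first treatment $X_0$ that affects a laboratory value $Z$. Doctors choose a second treatment $X_1$ on the basis of $Z$, and $X_1$ affects survival $Y$. The first treatment is confounded with $Z$:

$$X_0\to Z\to X_1\to Y,\qquad X_0\leftrightarrow Z.$$

The effect of $X_0$ on $Y$ is not identifiable, so we may not randomize $X_0$ alone. We may randomize *both* treatments, because $P_{x_0,x_1}(y)=P(y|x_1)$. That trial reveals $P_{x_0}(z)$, and then $P_{x_0}(y)=\sum_z P_{x_0}(z)P(y|z)$. We have learned a non-identifiable effect, and the survival rate in every arm was known beforehand.

The example rests on an observation in [Tian, 2008]: the effect of a plan on the outcome can be identifiable when the joint effect on outcome and covariates is not. There the observation serves to sharpen an identification criterion. It also means that a trial can be both predictable and informative, so that its data make further trials predictable. To our knowledge, the limit of this process has not been studied. Calling a plan *learnable* if the process reaches it, we prove the following.

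- Learnability depends only on which variables a plan acts on. In the worst case, choosing trials adaptively does not help (Theorem 1).
- Given observational data and at most one earlier trial, learnability has a complete graphical criterion (Theorem 2). A polynomial-time algorithm finds the trials, and its bounds on the numbers of trials and rounds are the best possible (Theorem 3).
- Given observational data and two earlier trials, learnability is EXPTIME-complete, so no polynomial-time test exists (Theorem 4).

Section 2 reviews earlier work and fixes notation, and Section 3 formulates the problem. Section 4 gives the criterion and the algorithm, and Section 5 treats two earlier trials. Section 6 discusses dynamic plans and safety, and Section 7 concludes.

## 2 Previous Work and Notation

Graphical conditions for identifying sequential plans were given in [Pearl and Robins, 1995, Dawid and Didelez, 2010]. Tian (2008) reduced the problem to the identification of causal effects, which was solved in [Tian and Pearl, 2003, Shpitser and Pearl, 2006, Huang and Valtorta, 2006]. Shpitser and Sherman (2018) proved the reduction complete for unrestricted classes of policies.

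Identification from a *given* collection of experiments is treated in [Bareinboim and Pearl, 2012, Lee et al., 2019, Correa and Bareinboim, 2020, Kivva et al., 2022]. This corresponds to one step of our process. Work on *choosing* experiments [Akbari et al., 2022, Maringgele and Etesami, 2026] fixes their costs in advance, whereas here one experiment makes another permissible. In that respect our question resembles safe exploration [Sui et al., 2015], where a set of certified actions is enlarged step by step. The certificates there come from smoothness, and ours come from the diagram.

Let $G$ be an acyclic causal diagram over observed variables $V$, each with a finite domain of at least two values. A *model* has independent finite-valued unobserved variables, one for each bidirected edge. It also has conditional probabilities $P(v_i|pa_i,u_i)$, where $pa_i$ and $u_i$ are the values of the observed and unobserved parents of $V_i$. For $S\subseteq V$, let

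$$Q[S]=\sum_u P(u)\prod_{V_i\in S}P(v_i|pa_i,u_i).\tag{1}$$

All models are assumed positive, meaning that $P(v)=Q[V]>0$. Then every $Q[S]$ is positive.

We write $G[S]$ for an induced subgraph and count each variable among its own ancestors. A nonempty set $S$ is *connected* if the bidirected edges of $G[S]$ connect it. The maximal connected subsets of a set are its *c-components*.

We use the hedges of [Shpitser and Pearl, 2006] in the form given in [Akbari et al., 2022]. A *hedge* for a connected set $S$ is a connected set $H\supsetneq S$ all of whose members are ancestors of $S$ in $G[H]$. For $S\subseteq W$, the *hull* $h_W(S)$ is the union of $S$ and all its hedges contained in $W$. It is either $S$ or a hedge for $S$, and it can be computed in polynomial time. We say that $W$ *yields* $S$ if $W$ contains $S$ but no hedge for $S$.

We need two results from [Tian and Pearl, 2003].

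- $Q[S]$ is the product of the $Q[T]$ over the c-components $T$ of $S$.
- If $W$ yields $S$, then $Q[S]$ is computable from $Q[W]$. One passes alternately to the ancestors of $S$ and to the c-component containing $S$.

## 3 Problem Formulation

Let $A\subset V$ be the variables that can be manipulated, let $N=V\setminus A$, and let $Y\subseteq N$ be the outcome variables. A *plan* $\sigma$ acts on a set $X\subseteq A$. It replaces the mechanism of each $X_i\in X$ by a specified distribution $P^*(x_i|c_i)$, where $C_i\subseteq V$ becomes the parent set of $X_i$. The resulting graph $G_\sigma$ must be acyclic. This covers atomic, conditional and random interventions. We call the plan *unconditional* if every $C_i$ is empty.

The *idle set* of the plan is $W=V\setminus X$, so the idle sets are the sets with $N\subseteq W\subseteq V$. A *trial* of $\sigma$ reveals

$$P(v;\sigma)=Q[W]\prod_{X_i\in X}P^*(x_i|c_i).\tag{2}$$

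The *uniform trial* with idle set $W$ draws the variables in $X$ independently and uniformly. It reveals $Q[W]$, and hence everything that any trial with that idle set reveals.

The *initial data* are $Q[W]$ for $W$ in a family $\mathcal W_0$ of idle sets. We always have observational data, so $V\in\mathcal W_0$. The other members represent earlier randomized trials. Data *determine* a quantity if any two models that agree on the data agree on the quantity.

**Definition 1** [*Learnable Plan*]
*A sequence of plans $\sigma_1,\dots,\sigma_k$ is cautious if each $P(y;\sigma_j)$ is determined by the initial data and $P(v;\sigma_1),\dots,P(v;\sigma_{j-1})$. A plan is learnable if it is the last term of a cautious sequence. The earlier terms are its pilot trials.*

Pilot trials take $r$ *rounds* if they can be divided into $r$ consecutive groups so that each outcome distribution is determined by the initial data and the earlier groups.

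Let $D(W)$ be the set of ancestors of $Y$ in $G[W]$. For an unconditional plan, summing out the other idle variables gives, as in [Tian, 2008],

$$P(y;\sigma)=\sum_{x,\;d\setminus y}\ \prod_iP^*(x_i)\prod_TQ[T],\tag{3}$$

where $d$ denotes the values of $D(W)$ and $T$ ranges over its c-components.

**Definition 2** [*Predictable Set*]
*An idle set $W$ is predictable from a family $\mathcal W$ if every c-component of $D(W)$ is yielded by some member of $\mathcal W$. We write $\mathcal W_{t+1}$ for the family of idle sets predictable from $\mathcal W_t$, and $\mathcal W_\infty=\bigcup_t\mathcal W_t$.*

**Lemma 1** *(a) If $W$ yields $T$, $S\subseteq T$, and $H\subseteq W$ is a hedge for $S$, then $H\subseteq T$. (b) An idle set $W$ yields every c-component of $D(W)$.*

*Proof:* (a) Otherwise $H\cup T$ would be a hedge for $T$ in $W$. (b) A hedge in $W$ for such a component would be a strictly larger connected subset of $D(W)$. □

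By (b), $\mathcal W_t\subseteq\mathcal W_{t+1}$. The sequence therefore stabilizes, and every set predictable from $\mathcal W_\infty$ belongs to $\mathcal W_\infty$.

## 4 Identification of Learnable Plans

### 4.1 Reduction to the graph

We must first rule out the possibility that a cleverly chosen dynamic plan is identified although its idle set is not predictable. The following construction handles all plans with a given idle set at once. Its perturbations along connected sets, and its way of distributing a product of signs among the variables, follow ideas in [Evans, 2018].

**Lemma 2** *Let $W$ be an idle set and $T$ a c-component of $D(W)$. For any domains there are models $M^0,M^1$, a function $\chi_Y(y)$ with values $\pm1$, and $\delta>0$ such that:*

1. *the models have the same $Q[W']$ whenever $W'$ does not yield $T$;*
2. *under every plan with idle set $W$, the mean of $\chi_Y$ is $0$ in $M^0$ and $\delta$ in $M^1$.*

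*Proof:* For each $V_i$ choose a positive distribution $\pi_i(v_i)$ and a function $\chi_i(v_i)\in\{\pm1\}$ with $\sum_{v_i}\pi_i\chi_i=0$. Write $\chi_B=\prod_{V_i\in B}\chi_i$ and $D=D(W)$.

Let each variable in $D\setminus Y$ select one of its children in $D$. For $V_i\in D$, let $\mu_i$ be $\chi_i$ times the product of the $\chi_j$ over the variables $V_j$ that selected $V_i$. Write $\mu_B=\prod_{V_i\in B}\mu_i$. The sign of each variable in $D\setminus Y$ occurs twice in $\mu_D$, so $\mu_D=\chi_Y$.

The model $M^0$ ignores the unobserved variables and has conditional probabilities

$$b_i=\pi_i\,(1+\mu_i/2)\quad\text{for }V_i\in D\setminus T,\qquad b_i=\pi_i\quad\text{otherwise}.$$

To construct $M^1$, let $H_1,\dots,H_k$ be all the hedges for $T$ in $G$. For each $J\subseteq\{1,\dots,k\}$, put $H_J=T\cup\bigcup_{j\in J}H_j$ and expand

$$(-1)^{|J|}\,\mu_T\prod_{V_i\in H_J\setminus T}\frac{b_i}{\pi_i}=\sum_\tau a_\tau\,\chi_{B_\tau}.\tag{4}$$

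We use different indices $\tau$ for different $J$, and write $H_\tau=H_J$.

Every member of $B_\tau\setminus H_\tau$ has a child in $H_\tau$. So does every member of $H_\tau\setminus B_\tau$. Indeed, if $V_i\in H_\tau$ has no child there, then $V_i\in T$. Its sign occurs in $\mu_i$ and in no other factor of (4), so $V_i\in B_\tau$. Assigning each member of the symmetric difference of $B_\tau$ and $H_\tau$ to one of its children in $H_\tau$, we obtain

$$\chi_{B_\tau}=\prod_{V_i\in H_\tau}\chi_i\,\psi_{\tau,i}(pa_i),$$

where each $\psi_{\tau,i}$ is a product of signs of parents of $V_i$.

For each $\tau$, choose a bidirected spanning tree of $H_\tau$. Give the unobserved variable on each tree edge a new, independent, uniform $\pm1$ coordinate. Let $\xi_{\tau,i}$ be the product of these coordinates over the tree edges at $V_i$. Choose numbers $\epsilon_{\tau,i}$ of equal absolute value whose product over $V_i\in H_\tau$ is $\epsilon a_\tau$. Define $M^1$ by

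$$P(v_i|pa_i,u_i)=b_i+\sum_{\tau:\,V_i\in H_\tau}\epsilon_{\tau,i}\,\pi_i\,\chi_i\,\psi_{\tau,i}\,\xi_{\tau,i}.$$

These expressions sum to one over $v_i$, and they are positive for small $\epsilon>0$.

Now expand the product in (1) for a set $W'$. Each variable contributes either $b_i$ or the summand of one $\tau$. If the variables contributing $\tau$ form a nonempty proper subset of $H_\tau$, then some tree coordinate occurs exactly once and the term averages to zero. If they form all of $H_\tau$, the coordinates cancel. Two different indices cannot both be contributed in full, because every $H_\tau$ contains $T$. Hence, by (4),

$$Q^1[W']=Q^0[W']\Big(1+\epsilon\,\mu_T\sum_{J:\,H_J\subseteq W'}(-1)^{|J|}\Big).\tag{5}$$

The alternating sum is $1$ if $W'$ yields $T$ and $0$ otherwise. This proves the first claim.

Let $\sigma$ have idle set $W$. Since $W$ yields $T$, we have $P^1(v;\sigma)=P^0(v;\sigma)(1+\epsilon\mu_T)$. Whatever the values of the parents, $\sum_{v_i}\mu_ib_i$ is $0$ for $V_i\in T$ and $1/2$ for $V_i\in D\setminus T$. Each $b_i$ and each factor $P^*$ sums to one. Summing in reverse topological order of $G_\sigma$ therefore gives

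$$\sum_v\mu_D\,P^0(v;\sigma)=0,\qquad\sum_v\mu_{D\setminus T}\,P^0(v;\sigma)=2^{-|D\setminus T|}.\tag{6}$$

As $\chi_Y=\mu_D$ and $\mu_D\mu_T=\mu_{D\setminus T}$, the second claim holds with $\delta=\epsilon\,2^{-|D\setminus T|}$. □

**Proposition 1** *Let $\sigma$ have idle set $W$. If $P(y;\sigma)$ is determined by trials whose idle sets lie in $\mathcal W$, then $W$ is predictable from $\mathcal W$. The converse holds when $\sigma$ is unconditional and the uniform trial of every member of $\mathcal W$ is available.*

*Proof:* If some c-component $T$ of $D(W)$ is yielded by no member of $\mathcal W$, apply Lemma 2 and Eq. (2). The converse follows from Eq. (3). □

For atomic interventions, this is the criterion of [Lee et al., 2019, Kivva et al., 2022].

**Theorem 1** *(a) A plan is learnable if and only if its idle set belongs to $\mathcal W_\infty$.*

*(b) For suitable finite domains there are two models and $\delta>0$ with the following property. The models agree on the initial data and on $P(v;\sigma)$ for every learnable plan. Under every other plan, their outcome distributions differ by at least $\delta$ in total variation.*

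*Proof:* (a) By Proposition 1 and induction, the $j$th plan of a cautious sequence has its idle set in $\mathcal W_j$. Conversely, the uniform trials for $\mathcal W_1,\mathcal W_2,\dots$ form a cautious sequence. Once $Q[W]$ is known, Eq. (2) evaluates every plan with idle set $W$.

(b) For each idle set $W\notin\mathcal W_\infty$, apply Lemma 2 to a c-component of $D(W)$ that no member of $\mathcal W_\infty$ yields. Give each variable one coordinate for each such $W$. The first model runs all the models $M^0$ independently, one in each coordinate, and the second does the same with the models $M^1$. Each $Q[W']$ is a product over the coordinates, so the two models agree on it for $W'\in\mathcal W_\infty$.

Consider a plan with idle set $W\notin\mathcal W_\infty$, which may couple the coordinates. Use (5) in coordinate $W$, and fix the unobserved variables of the other coordinates. The mechanisms of those coordinates are further factors that sum to one, so (6) is unchanged. The two means of $\chi_Y$ in coordinate $W$ thus differ by a positive amount that depends only on $W$. There are finitely many $W$. □

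Part (b) applies to an experimenter who chooses plans adaptively and requires uniqueness only at the data actually seen. If the first model is true, no learnable trial excludes the second, and no other trial ever becomes permissible.

### 4.2 A complete criterion

The definition of $\mathcal W_\infty$ involves exponentially many sets. For the rest of Section 4 we make the following assumption.

**Assumption 1** *The family $\mathcal W_0$ is closed under intersection.*

This holds for observational data alone, for observational data with one earlier trial, and for any nested series of trials.

For connected $S$, let $h(S)$ be its hull in the smallest member of $\mathcal W_0$ that contains $S$. Every member of $\mathcal W_0$ that contains $S$ then contains $h(S)$. Moreover, $h(S)=S$ exactly when some member of $\mathcal W_0$ yields $S$.

Define the *core* $K$ as follows. Start with $K=N$. While $D(K)$ has a c-component $T$ with $h(T)\not\subseteq K$, replace $K$ by $K\cup h(T)$. At termination, Lemma 1(b) gives $h(T)=T$ for every c-component of $D(K)$, so $K\in\mathcal W_1$.

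A connected set $S$ is *anchored* if $S\subseteq D(K\cup S)$. In words, no plan that leaves $K$ and $S$ idle can cut any member of $S$ off from the outcome.

**Theorem 2** *Under Assumption 1, a plan with idle set $W$ is learnable if and only if*

$$K\subseteq W\quad\text{and}\quad h(S)\subseteq W\ \text{ for every anchored }S\subseteq W.\tag{7}$$

The proof shows that the following procedure tests (7) for $W\supseteq K$. It also builds a list of idle sets for uniform pilot trials.

> **Pilot**$(W)$. For each c-component $T$ of $D(W)$ with $h(T)\ne T$:
>
> 1. If $T$ is anchored, stop and report failure.
> 2. Otherwise call **Pilot**$(K\cup T)$, and then append $K\cup T$ to the list if it is not already there.

*Proof:* Call an idle set *closed* if it satisfies (7).

*Necessity.* The members of $\mathcal W_0$ are closed by the definitions of $h$ and $K$. Suppose that the members of $\mathcal W_t$ are closed, and let $W\in\mathcal W_{t+1}$. We first show that

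$$h(S)\subseteq W\quad\text{for every anchored }S\subseteq D(W).\tag{8}$$

Such an $S$ lies in a c-component $T$ of $D(W)$, which is yielded by a closed set $W'$. Then $h(S)\subseteq W'$, and Lemma 1(a) gives $h(S)\subseteq T\subseteq W$.

Let $N=K_0\subset K_1\subset\cdots$ be the stages in the construction of $K$. If $K_j\subseteq W$, then every c-component of $D(K_j)$ is anchored and lies in $D(W)$, so (8) gives $K_{j+1}\subseteq W$. Hence $K\subseteq W$. Every anchored $S\subseteq W$ now satisfies $S\subseteq D(K\cup S)\subseteq D(W)$, and (8) shows that $W$ is closed. Thus all members of $\mathcal W_\infty$, including $K$, are closed.

*Sufficiency.* In step 2 we have $T\subseteq D(W)$ but $T\not\subseteq D(K\cup T)$. Hence $K\cup T\subsetneq W$, and the procedure terminates. The set $K\cup T$ yields $T$ because $W$ does. By induction, if the procedure does not fail, each listed set is predictable from $\mathcal W_0$ and its predecessors, and $W$ is predictable from $\mathcal W_0$ and the whole list. In that case $W\in\mathcal W_\infty$.

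It remains to show that the procedure does not fail on a closed $W$. An anchored c-component $T$ of $D(W)$ has $h(T)\subseteq W$, so $h(T)=T$ by Lemma 1(b). Step 1 therefore does not fail.

By induction on $|W|$, it now suffices to show that $K\cup T$ is closed for each c-component $T$ of $D(W)$. Let $S\subseteq K\cup T$ be anchored. It is a connected subset of $D(W)$, so it is either contained in $T$ or disjoint from $T$. In the first case $h(S)\subseteq W$, and Lemma 1 gives $h(S)\subseteq T$. In the second case $S\subseteq K$, and $h(S)\subseteq K$ because $K$ is closed. □

To illustrate, take observational data only, $A=\{X_0,X_1,X_2\}$, and the diagram

$$X_0\to Z_1\to X_1\to Y\leftarrow X_2\leftarrow Z_2,\qquad X_0\leftrightarrow Z_1\leftrightarrow Z_2\leftrightarrow X_1.$$

We want the effect of $X_0$ alone. Here $K=N$. The c-component $T=\{Z_1,Z_2,X_1\}$ has the hedge $T\cup\{X_0\}$, but it is not anchored, since $Z_2$ reaches $Y$ only through $X_2$. We therefore need a trial $\sigma_2$ that randomizes $X_0$ and $X_2$. Predicting it requires $Q[\{Z_1\}]$, which comes from a trial $\sigma_1$ that randomizes all three. The successive predictions are

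$$P(y;\sigma_1)=\sum_{x_1,x_2}P^*(x_1,x_2)\,P(y|x_1,x_2),$$

$$P(y;\sigma_2)=\sum_{x_0,x_1,x_2,z_1}P^*(x_0,x_2)\,P(z_1|x_0;\sigma_1)\,P(x_1|z_1)\,P(y|x_1,x_2),$$

$$P_{x_0}(y)=\sum_{x_1,x_2,z_1,z_2}P(z_1,z_2,x_1|x_0;\sigma_2)\,P(x_2|z_2)\,P(y|x_1,x_2).$$

If we add the edge $Z_2\to X_1$, then $T$ becomes anchored and the plan is no longer learnable.

### 4.3 How many trials are needed?

**Theorem 3** *Under Assumption 1, learnability can be decided in polynomial time. Consider a learnable unconditional plan with idle set $W$, and put $m=|W\setminus K|$. If $m=0$, it needs no pilot trial. Otherwise it needs at most $2m-1$ pilot trials in at most $m$ rounds. For every $m\ge1$ there is a diagram, with observational data only, in which $2m-1$ trials and $m$ rounds are both necessary.*

*Proof:* Label each call **Pilot**$(W')$ by $W'\setminus K$. The calls that it makes directly have pairwise disjoint labels, each a proper subset of its own. A call with empty label makes no calls. The nonempty labels are therefore distinct, and any two are nested or disjoint. For $m\ge1$ there are at most $2m-1$ such subsets of an $m$-element set, so the running time is polynomial.

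The listed trials have these labels, except for the label of the first call, together possibly with the empty label. This gives at most $2m-1$ trials. A trial whose label has $k$ elements can be run in round $k+1$, which gives at most $m$ rounds.

For the lower bound, write $[j]=\{1,\dots,j\}$ and let $A=\{X_0,\dots,X_m\}$. Call $(B,j)$ a *pair* if $j\in[m]$, $B\subseteq[m]\setminus\{j\}$, and either $|B|\le1$ or $B=[j-1]$. For each pair introduce a covariate $Z_{B,j}$ and the edges

$$X_0\to Z_{B,j}\to X_j\to Y,\qquad X_0\leftrightarrow Z_{B,j},\qquad Z_{B,j}\leftrightarrow X_i\quad(i\in B).$$

Let $W=V\setminus\{X_0\}$. Since $D(N)=\{Y\}$ and $Y$ has no bidirected edge, $K=N$ and $|W\setminus K|=m$.

We check (7). An anchored $S\subseteq W$ contains the child of each covariate that it contains. If it contains a covariate, it also contains a bidirected neighbor of that covariate, and hence at least two action variables. Let $X_l$ be the one of largest index. A bidirected path in $S$ from $X_l$ to another action variable first visits some $Z_{B,j}$ with $l\in B$ and $|B|\ge2$. Then $j>l$ and $X_j\in S$, a contradiction.

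The anchored subsets of $W$ are therefore $\{Y\}$ and the singletons $\{X_j\}$. None has a bidirected neighbor among its ancestors, so none has a hedge. Hence plans with idle set $W$ are learnable.

Fix a cautious sequence ending in such a plan, and consider only its terms that act on $X_0$. Say that a term *spares* $B$ if it leaves $X_i$ idle for all $i\in B$. Suppose that a term spares $B\cup\{j\}$ for a pair $(B,j)$, and let $W'$ be its idle set. Then $Z_{B,j}$ and the $X_i$ with $i\in B$ lie in one c-component $T$ of $D(W')$, and $T\cup\{X_0\}$ is a hedge for $T$. By Proposition 1, some trial in an earlier round acts on $X_0$ and spares $B$. Applying this to $([m-1],m),\dots,(\emptyset,1)$ shows that $m$ rounds are needed.

Exactly $2m-1$ sets $B$ occur in pairs. For each, take the first term that spares $B$. It must act on $X_j$ for every pair $(B,j)$, so it is not the last term. If $|B|\le1$, it spares exactly $B$. If $B=[j]$ with $2\le j<m$, it spares $[j]$ but acts on $X_{j+1}$. These $2m-1$ pilot trials are therefore distinct. □

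## 5 Starting from Two Trials

The smallest families that violate Assumption 1 consist of observational data and two trials. One step of the process can still be tested in polynomial time, but its limit cannot.

**Theorem 4** *Deciding learnability from $G,A,Y,\mathcal W_0$ and $W$ is EXPTIME-complete, even with one outcome variable and $|\mathcal W_0|=3$. For every $k$ there is such an instance, of size polynomial in $k$, in which a learnable plan needs at least $2^k-1$ pilot trials.*

We use an intermediate problem. A *flip game* has positions $q\in\{0,1\}^n$ and Boolean formulas $\varphi_{j,i}(q)$ for $j\in\{0,1\}$ and $i\in[n]$. Let $L_j(q)=\{i:\varphi_{j,i}(q)\text{ is true}\}$. A *$j$-move* from $q$ is any position, possibly $q$ itself, that differs from $q$ only within $L_j(q)$.

Let $\mathrm{Win}_0=\{0^n,1^n\}$. Let $\mathrm{Win}_{t+1}$ consist of the positions that have both a $0$-move and a $1$-move in $\mathrm{Win}_t$. A position is *winning* if it lies in some $\mathrm{Win}_t$.

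**Lemma 3** *From a flip game one can construct, in polynomial time, a diagram with idle sets $W_q$ and initial family $\mathcal W_0=\{V,W_{0^n},W_{1^n}\}$ having the following property. Whenever $\mathcal W_0\subseteq\mathcal W\subseteq\mathcal W_\infty$, the set $W_q$ is predictable from $\mathcal W$ if and only if, for each $j$, some $j$-move $q'$ from $q$ has $W_{q'}\in\mathcal W$. In particular, $W_q\in\mathcal W_\infty$ if and only if $q$ is winning.*

*Proof:* The manipulable variables are $X_i^b$ for $i\in[n]$ and $b\in\{0,1\}$. Add covariates $Z_1,\dots,Z_n,R_0,R_1$ and, for all $i,j,b$, the edges

$$X_i^b\to Z_i\to Y,\qquad X_i^b\to R_j\to Y,\qquad X_i^b\leftrightarrow Z_i,\qquad X_i^0\leftrightarrow X_i^1.$$

A *switch* for the literal $[q_i=b]$ is a new covariate with no observed parents whose only child is $X_i^b$. For each $j,i,b$, write the formula

$$\theta_{j,i,b}=\big(\neg\varphi_{j,i}\ \vee\ [q_i=b]\big)\ \wedge\ [q_i=1-b]$$

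using only literals, conjunctions and disjunctions. Turn it recursively into a network of switches with entries and exits.

- A literal becomes one switch, which is both entry and exit.
- A disjunction becomes the disjoint union of its two networks.
- A conjunction joins every exit of the first network to every entry of the second by a bidirected edge. It keeps the entries of the first and the exits of the second.

By induction, the formula is true at $q$ exactly when some path of switches true at $q$ joins an entry to an exit. The network for $\theta_{j,i,b}$ has a single exit, its *gate*, whose child is $X_i^{1-b}$. Join its entries to $R_j$ and its gate to $X_i^b$ by bidirected edges. This completes the diagram.

Put $W_q=N\cup\{X_i^{q_i}:i\in[n]\}$. A switch lies in $D(W_q)$ exactly when its literal is true at $q$. In particular, the gates adjacent to $X_i^{q_i}$ by bidirected edges do not lie in $D(W_q)$. The c-components of $D(W_q)$ are thus of three kinds.

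- The set $\{Y\}$, and sets consisting only of switches. These have no hedges, so $V$ yields them.
- The sets $\{Z_i,X_i^{q_i}\}$. By Lemma 1(b), each is yielded by $W_{0^n}$ or $W_{1^n}$.
- For each $j$, the set $T_j(q)$ consisting of $R_j$ and the switches joined to it by paths of true switches.

The gate of $\theta_{j,i,b}$ belongs to $T_j(q)$ exactly when that formula is true, that is, when

$$b\ne q_i\quad\text{and}\quad i\notin L_j(q).\tag{9}$$

It suffices to show that a set $W'\in\mathcal W_\infty$ yields $T_j(q)$ if and only if $W'=W_{q'}$ for a $j$-move $q'$ from $q$.

First, every member of $\mathcal W_\infty$ contains at least one of $X_i^0,X_i^1$ for each $i$. This holds for $\mathcal W_0$, and it is preserved at each step. Indeed, if $W'$ contains neither, then $\{Z_i\}$ is a c-component of $D(W')$, and both sets $\{Z_i,X_i^b\}$ are hedges for it.

Next, suppose that $W'$ contains both $X_i^0$ and $X_i^1$. The network for $\theta_{j,i,0}$ provides a bidirected path from $R_j$ through the displayed switch $[q_i=0]$ and the gate to $X_i^0$, and then on to $X_i^1$. Its union with $T_j(q)$ is a hedge for $T_j(q)$, so $W'$ does not yield $T_j(q)$.

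Finally, let $W'=W_{q'}$. If $q'$ is not a $j$-move, then (9) holds for some $i$ with $b=q'_i$, and $T_j(q)\cup\{X_i^b\}$ is a hedge in $W'$.

Conversely, let $H\subseteq W_{q'}$ be a hedge for $T_j(q)$. All parents of $T_j(q)$ are manipulable, so $H$ contains some $X_i^b$ with $b=q'_i$. Being connected, $H$ also contains a bidirected neighbor of $X_i^b$. This neighbor is not $X_i^{1-b}$, which is outside $W_{q'}$. It is not $Z_i$, which is no ancestor of $T_j(q)$. It is therefore a gate whose only child, $X_i^{1-b}$, is outside $H$. Such a gate can be an ancestor of $T_j(q)$ in $G[H]$ only by belonging to $T_j(q)$. Thus (9) holds, and $q'$ is not a $j$-move.

The last assertion of the lemma follows because, by induction, $W_q\in\mathcal W_t$ if and only if $q\in\mathrm{Win}_t$. □

*Proof of Theorem 4:* There are $2^{|A|}$ idle sets, so $\mathcal W_\infty$ can be computed in exponential time.

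For hardness, we use the theorem that alternating polynomial space equals EXPTIME [Chandra et al., 1981]. Encode the configurations of an alternating polynomial-space machine, cell by cell, as strings $s\in\{0,1\}^k$. Each string is accepting, existential or universal, and has two successors $f_0(s)$ and $f_1(s)$. Rejecting configurations loop. The type of $s$ and the bits of its successors have formulas of polynomial size. The *accepted* strings form the least set containing the accepting strings, the existential strings with an accepted successor, and the universal strings with both successors accepted.

A position of our game is $q=(s,r,e_0,e_1,p,g_0,g_1)$, where $s,r\in\{0,1\}^k$ and the other entries are bits. It is *regular* if $(g_0,g_1)=(0,1)$ and $(e_0,e_1)\ne(1,1)$. At irregular positions put $L_j=\emptyset$. An irregular position with $(g_0,g_1)=(0,1)$ is then not winning. For regular positions, the table defines $L_j$ and a *value*.

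| Position | $L_j(q)$ | Value |
|---|---|---|
| $p=0$, $e_0=e_1=0$ | all bits if $s$ is accepting; $\{e_0,e_1\}$ if existential; $\{e_j\}$ if universal | $s$ |
| $p=0$, $e_a=1$ | the bits of $r$ that differ from $f_a(s)$, or $\{p\}$ if there are none | $f_a(s)$ |
| $p=1$ | the bits of $(s,e_0,e_1)$ that differ from $(r,0,0)$, or $\{p\}$ if there are none | $r$ |

These rules have formulas of polynomial size. In the last two rows $L_0=L_1$, and every move is regular and has the same value. Flipping all permitted bits at most four times leads to the first row.

In the first row, an accepting $s$ allows a move to $0^n$. Otherwise, a move that changes the position either sets one bit $e_a$, giving the value $f_a(s)$, or sets both, giving a position that is not winning. The permitted $a$ are both values if $s$ is existential, and $a=j$ if $s$ is universal.

Induction on $t$ now shows that every regular position in $\mathrm{Win}_t$ has an accepted value. Induction on the stage at which a string is accepted shows that every regular position with that value is winning. Applying Lemma 3 to a position whose value is the initial configuration proves hardness.

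For the last assertion, replace the machine by a $k$-bit counter. Let $f_0(s)=f_1(s)=s+1 \bmod 2^k$, with $2^k-1$ accepting and all other strings existential. A regular position $q$ of value $0$ is winning.

Take a cautious sequence whose last plan has idle set $W_q$. Suppose that some term corresponds to a regular position of value $s<2^k-1$, and consider the first such term. By Proposition 1 and Lemma 3, one of its moves $q'$ has $W_{q'}$ in $\mathcal W_0$ or earlier in the sequence. This $q'$ is winning and has $(g_0,g_1)=(0,1)$, so it is regular and $W_{q'}\notin\mathcal W_0$. Its value is not $s$, by the choice of the term, so it is $s+1$. Hence all $2^k$ values occur in the sequence. □

## 6 Discussion

### 6.1 Dynamic plans cost one more trial

Tian (2008, Section 5.1) showed that dynamic plans can be harder to identify than unconditional plans on the same variables. In his example $Q[\{Y\}]$ is identifiable, but a plan that consults the covariate $Z$ calls for $Q[\{Y,Z\}]$, which is not.

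By Theorem 1, this difference disappears for learnability. Once the uniform plan is identified it may be tried, and Eq. (2) then evaluates every dynamic plan on those variables. The upper bounds of Theorem 3 thus hold for dynamic plans with one more trial and one more round.

The lasting difficulty lies in leaving variables alone. Under Assumption 1, the whole set $A\setminus K$ can be randomized at the outset, and no variable in $K$ can ever be acted on. Pilot trials allow the experimenter to act on *fewer* variables, returning the others to their natural mechanisms.

### 6.2 Are predictable trials safe?

A predicted outcome may be a bad one. Caution guarantees only that the outcome distribution is known when the decision to run a trial is made. There is some freedom to reduce the harm. The uniform distribution in a pilot trial can be replaced by any positive product distribution, including one that puts most of its weight on the arm with the best predicted outcome.

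Our results assume a correct diagram, exact distributions, and trials that record all of $V$. They also assume that any subset of $A$ can be manipulated jointly. We have not studied sampling error or restrictions on these subsets.

## 7 Conclusion

Trials whose effects on the outcome are known in advance can identify plans that the initial data cannot. When the initial idle sets are closed under intersection, the learnable plans are characterized by the core and the hulls of anchored sets, and linearly many trials suffice. As soon as the initial data include two trials, deciding learnability is EXPTIME-complete.
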